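# The price of an implicit metric in multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Taxonomy MAB problem of Slivkins (2011), the arms are the leaves of a known tree, and the metric that the payoffs induce on this tree is hidden. If the taxonomy has quality $q$, the regret guarantees for a known metric can be recovered up to factors that depend on $q$, on the degree, and logarithmically on the horizon and the number of arms. We determine how much of this overhead is necessary. Fix a zooming dimension $d>0$, its multiplier $c$, and $q\le 1/4$. For instances with at most $n$ arms and doubling constant at most $k$, where $n\ge T$ and $T,k$ are sufficiently large, the minimax regret over $T$ rounds is

$$\Theta_d\Big(\big(\tfrac{c}{q}\,\min\{\log k,\ \log\log n,\ \log T\}\big)^{1/(d+2)}\;T^{1-1/(d+2)}\Big).$$

On the hard instances, an algorithm that is told the metric pays neither $1/q$ nor any logarithm. Hiding the metric therefore costs an unbounded factor even at constant quality. The lower bound places the best arm at the end of a lineage of a critical branching process. A new algorithm, which needs neither $c$ nor $d$, matches it.

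## 1 Introduction

A multi-armed bandit (MAB) algorithm with more arms than rounds has to generalize from the arms it tries to the ones it does not. In *Lipschitz MAB* it does so through a known metric that bounds differences in expected payoff. Regret $\tilde O(T^{1-1/(d+2)})$ is then achievable, where the *zooming dimension* $d$ measures the size of the near-optimal region [2, 9].

Slivkins [13] asked what happens if the algorithm receives only a hierarchical classification of the arms. The range of payoffs within each subtree defines an *implicit* metric, which must be learned along with the payoffs. He introduced a parameter $q$, the *quality*, that measures how well random sampling exposes these ranges. Write

$$\mathcal R(K)\triangleq (cK)^{1/(d+2)}\;T^{1-1/(d+2)}, \tag{1}$$

where $c$ is the multiplier in the zooming dimension. His guarantee for the algorithm `TaxonomyZoom`, on a tree with arm set $X$ and degree $\deg$, is $O(\mathcal R(K))$ with

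$$K=\tfrac{\deg}{q}\,\log|X|\,\log T .$$

He conjectured that some dependence on quality is unavoidable.

The closest subsequent work is by Bull [4]. He extends the algorithm to infinite trees and to products of trees, repairs a gap in its analysis under a modified quality condition, and proves a lower bound that matches the rate in $T$ up to logarithmic factors. In continuum-armed bandits, unknown smoothness has a polynomial cost in general [8, 10]. Self-similarity assumptions, which resemble quality, restore the exponent in a contextual setting [7]. These results leave open whether an implicit metric of constant quality is as good as an explicit one up to a constant factor.

One might expect so. The logarithms come from union bounds, and for finitely many arms they can be removed [1]. We show that here they cannot. The correct value of $K$ is $1/q$ times the smallest of three quantities: the logarithm of the doubling constant, $\log\log|X|$, and $\log T$.

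The obstacle is that the algorithm must recognize a long chain of nested subtrees as worth refining. A single chain is easy to follow under noise: when the trail goes cold, one backtracks. We hide the chain in a critical branching process, where trails also end for genuine reasons, so an overlooked continuation looks like any other dead end. To follow a chain of length $G$, the algorithm must in effect check a typical dead end to confidence $1-1/\mathrm{poly}(G)$. This costs a factor of $\log G$.

Whether noise forces such a repetition overhead is a classical question in query complexity. It does for majority and graph connectivity, and it does not for OR [5, 6]. Our proof takes a different route from those, using the spine description of branching processes [11] and a change of measure at each generation.

### 1.1 Preliminaries

An instance consists of a finite set $X$ of arms, a rooted tree $\mathcal T$ with leaf set $X$, and a reward distribution on $[0,1]$ with mean $\mu(x)$ for each arm. Each internal node $v$ has $\deg(v)\ge2$ children. The algorithm knows $\mathcal T$ and the horizon $T$. In round $t$ it pulls an arm $x_t$ and sees an independent reward. Let $\mu^*=\max_x\mu(x)$ and $\Delta(x)=\mu^*-\mu(x)$. The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta(x_t)$.

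The following notions are from [13]. Let $X(v)$ be the set of arms below $v$. The *width* of $v$ is $\mathtt W(v)=\max_{x,y\in X(v)}|\mu(x)-\mu(y)|$, and the implicit distance between two arms is the width of their least common ancestor. The *doubling constant* is the least $k$ such that every subtree can be covered by $k$ subtrees of at most half its width.

A *random sample* from $v$ is the arm reached by descending from $v$ through uniformly chosen children. Let $\mathcal P(u|v)$ be the probability that the descent visits $u$, and let $\mu(v)$ be the expected payoff of the sample.

**Definition 1.1.** An instance has *quality at least $q$* if every node $v$ whose subtree contains an optimal arm has descendants $u,u'$ (possibly $v$ itself) with $\mathcal P(u|v),\mathcal P(u'|v)\ge q$ and $|\mu(u)-\mu(u')|\ge\mathtt W(v)/2$.

Let $N^{\rm cov}_\delta(Y)$ be the least number of subtrees of width at most $\delta$ that cover $Y$, and let $X_\delta=\{x:\Delta(x)\le\delta\}$.

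**Definition 1.2.** Let $c\ge1$ and $d>0$. An instance is *$(c,d)$-zooming* if $N^{\rm cov}_{\delta/8}(X_\delta)\le c\,\delta^{-d}$ for all $\delta\in(0,1]$. It is *$(c,d)$-covered* if the same holds with $X$ in place of $X_\delta$.

Our $X_\delta$ includes the optimal arms, as in [13, Section 4], whereas [13, Definition 1.1] leaves them out. If the optimal arm is unique, this changes $c$ by at most 1. Our lower bounds hold under either convention. Constants in $O_d,\Omega_d,\Theta_d$ depend only on $d$.

## 2 Statement of results

Let $n$ bound the number of arms and $k$ the doubling constant. Either may be infinite. Put

$$\Lambda\triangleq\min\{\ln k,\ \ln\ln n,\ \ln T\}.$$

**Theorem 2.1** (Main result). *Fix $c\ge1$, $d>0$ and $q\in(0,\frac14]$. There is $T_0=T_0(c,d,q)$ such that the following holds whenever $n\ge T\ge T_0$ and $k\ge T_0$. There is a taxonomy with at most $n$ arms and degree at most 4 on which every algorithm has*

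$$R(T)\ge\Omega_d\big(\mathcal R(\Lambda/q)\big)$$

*for some $(c,d)$-covered instance with Bernoulli rewards, a unique optimal arm, quality at least $q$, and doubling constant at most $k$.*

**Theorem 2.2** (Matching algorithm). *There is an algorithm that takes $T$, $q\in(0,\frac12]$ and $k\le\infty$ as parameters and has the following guarantee. On every instance with quality at least $q$ and doubling constant at most $k$, and for all $c\ge 1$ and $d>0$ such that the instance is $(c,d)$-zooming,*

$$R(T)\le O_d\big(\mathcal R(\lambda/q)\big),\qquad \lambda\triangleq\ln(L/q),\quad L\triangleq\min\{k,\ 1+\log_2|X|,\ T\}.$$

For large enough $T_0$ we have $\lambda=O(\Lambda)$, so the two bounds meet.

**Corollary 2.3.** *Under the conditions of Theorem 2.1, the minimax regret over $(c,d)$-zooming instances with at most $n$ arms, quality at least $q$ and doubling constant at most $k$ is $\Theta_d(\mathcal R(\Lambda/q))$.*

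**Discussion.** Suppose the widths of a $(c,d)$-covered instance are revealed. An algorithm can then cover $X$ by $N\le c\delta^{-d}$ subtrees of width at most $\delta/8$ and keep one arm from each. On these arms it can run MOSS, whose regret is $O(\sqrt{NT})$ [1]; this reduction is standard [3]. With $\delta=(c/T)^{1/(d+2)}$ the total regret is $O(\mathcal R(1))$. So hiding the metric multiplies the regret by at least $\Omega_d((\Lambda/q)^{1/(d+2)})$.

In this range of parameters, the results account for each factor in the guarantee of [13]:

- The factor $1/q$ is necessary, as conjectured there, and the degree can be dropped.
- The factor $\log T$ is necessary in any bound that depends on neither $|X|$ nor the doubling constant.
- With polynomially many arms, $\log|X|\log T$ improves to $\log\log T$ and no further.
- With known constant bounds on both the quality and the doubling constant, no growing logarithm remains.

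Section 6 treats the case in which only the doubling constant is bounded. The factor $K$ then grows essentially as $4^k$, which corrects the rate $2^k$ stated in [13, Theorem 2.1].

## 3 Main construction

The construction has parameters $\varepsilon\in(0,\frac14]$, an integer $G\ge2^{22}$, and a power of two $M=2^J\ge G$. Let

$$h=\lfloor\log_2(1/q)\rfloor-1,\qquad p=\lceil\log_2h\rceil,\qquad b=2^{p+h},\qquad \varepsilon_j=\varepsilon\,2^{(J-j)/(d+1)}\quad(0\le j\le J).$$

The reader may keep in mind the case $q=\frac14$, in which $h=1$, $p=0$ and $b=2$. We require

$$\varepsilon_0\le\tfrac12\qquad\text{and}\qquad 250\,hMG\le c\,(16\varepsilon)^{-d}. \tag{2}$$

**The taxonomy.** Start with a complete binary tree of height $J+G(p+h)$, the *skeleton*. Its nodes of depth less than $J$ are *top nodes*. Its nodes of depth $J+i(p+h)$ are the *sites of generation $i$*, for $0\le i\le G$. Thus generation 0 has $M$ sites, and every site before generation $G$ has $b$ offspring in the next generation.

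The *crown* of a site consists of the site and its skeleton descendants at most $p$ levels below it. A crown has fewer than $4h$ nodes. The remaining skeleton nodes are *bare*. There are $h-1$ bare levels directly above each generation $i\ge1$.

Give every top node and every crown node two arms as additional children, a *marker* and a *reference*. These are all the arms. There are at most $4Mb^G$ of them, and all degrees are at most 4.

**The payoffs.** A *population* is a set $A$ of sites that contains generation 0 and, with each site, all its ancestor sites. It splits into $M$ *clans* according to the ancestor in generation 0. A clan is *small* if it has at most $4G^2$ members. Define $\mu_A$ as follows:

- The marker of a top node of depth $j$ has mean $\frac12-\varepsilon_j$.
- If a site belongs to a small clan of $A$, every marker in its crown has mean $\frac12-\varepsilon$.
- Every other arm has mean $\frac12$.

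For $w\in A$ of generation $G$, obtain $\mu_{A,w}$ from $\mu_A$ by raising the reference of $w$ to $\frac12+\varepsilon$. That arm is then the unique optimal arm. All rewards are Bernoulli.

**Lemma 3.1.** *Assume (2), that $|A|\le12MG$, and that the clan of $w$ is small. Then $\mu_{A,w}$ has quality at least $q$, is $(c,d)$-covered, and has doubling constant $O_d(hG^2)$.*

*Proof.* A skeleton node of depth $j\le J$ has width at most $2\varepsilon_j$. Deeper nodes have width at most $2\varepsilon$.

**Quality.** Let $v$ be an internal node above the optimal arm. If $v$ is a top node or a crown node, its own marker and reference differ by at least $\mathtt W(v)/2$, and each is reached with probability at least $\frac14$. If $v$ is bare, use the marker and reference of the next site on the way to $w$. Each is reached with probability at least $2^{-(h-1)}/4\ge q$.

**Covering.** Consider the subtree of a generation-0 site whose clan has $z$ members. If the clan is not small, this subtree has width 0. Otherwise, each of its nodes of positive width lies in the crown of a member or is one of the $h-1$ bare nodes directly above a member. There are at most $5hz$ such nodes. In both cases the subtree is covered by at most $20h\min\{z,4G^2\}$ subtrees of width 0.

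Hence $X$ is covered by at most $20h|A|+2M\le250hMG$ subtrees of width 0. By (2), this handles every $\delta<16\varepsilon$.

For $16\varepsilon\le\delta\le1$, take the least $j$ with $16\varepsilon_j\le\delta$. If $j=0$, the root is a cover. Otherwise use the skeleton nodes of depth $j$ together with the arms attached at smaller depths. Their number is at most

$$3\cdot2^j=6M(\varepsilon/\varepsilon_{j-1})^{d+1}\le6M(16\varepsilon/\delta)^d\le c\,\delta^{-d}.$$

**Doubling.** By the above, the subtree of any node other than a top node is covered by $80hG^2$ subtrees of width 0. Let $v$ be a top node of depth $j$, so that $\mathtt W(v)\ge\varepsilon_j$, and let $t=\lceil2d+2\rceil$. If $j+t\le J$, the skeleton nodes $t$ levels below $v$ have width at most $2\varepsilon_{j+t}\le\varepsilon_j/2$, and $3\cdot2^t$ subtrees suffice. Otherwise $v$ has fewer than $2^t$ sites of generation 0 below it, and $2^t(80hG^2+2)$ subtrees of width 0 suffice. $\square$

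## 4 Analysis: proof of Theorem 2.1

Fix an algorithm, and let $r=\lceil\log_2G\rceil$. The first lemma concerns a chain of nested sets of arms. If the algorithm gives up quickly whenever the chain is cut, then it usually fails to reach the end of the uncut chain.

**Lemma 4.1.** *Let $Y_0\supseteq Y_1\supseteq\dots\supseteq Y_G$ be sets of arms, and let $N_i$ count the pulls in $Y_i$. Let $\mu,\mu_1,\dots,\mu_G$ be Bernoulli instances such that $\mu_i=\mu$ outside $Y_i$, while $\mu_i=\frac12$ and $|\mu-\frac12|\le\varepsilon$ on $Y_i$. Let $\mathbb P$ and $\mathbb P_i$ be the laws of the execution under $\mu$ and $\mu_i$. If*

$$\sum_{i=1}^{G-r}\mathbb E_i\big[N_i+2^rN_{i+r}\big]\le\frac{G\ln G}{1600\,\varepsilon^2}, \tag{3}$$

*then $\mathbb P\big[N_G\le\frac1{200\varepsilon^2}\big]\ge\frac12$.*

*Proof.* We use two thresholds, $m_0=1/(200\varepsilon^2)$ and $m_1=(\ln G)/(40\varepsilon^2)$.

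Given $Y\supseteq Y_i$ and $m\ge0$, interrupt the execution when the algorithm selects an arm of $Y$ for the $(\lfloor m\rfloor+1)$-st time, before it sees the reward. The interrupted history shows whether $Y$ gets more than $m$ pulls. If it does not, the interrupted history is the whole history. Each pull in $Y_i$ contributes at most $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$ to the KL-divergence, and other pulls contribute nothing. By the chain rule, the laws of the interrupted history satisfy

$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P)\le4\varepsilon^2m. \tag{4}$$

Suppose the conclusion fails. Then $\mathbb P[N_{i-1}>m_0]>\frac12$ for every $i$. Apply (4) with $Y=Y_{i-1}$ and $m=m_0$. The divergence is at most $0.02$, so Pinsker's inequality gives

$$\mathbb P_i[N_{i-1}>m_0]\ge0.4 .$$

Call $i\in\{1,\dots,G-r\}$ *good* if its term in (3) is at most $m_1/10$. The right side of (3) equals $Gm_1/40$, and $r\le G/4$, so at least $G/2$ indices are good. For good $i$, Markov's inequality gives

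$$\mathbb P_i[N_i>m_1]\le0.1,\qquad \mathbb P_i[N_{i+r}>m_0]\le\frac{m_1}{10\cdot2^rm_0}\le\frac{\ln G}{2G}\le0.1 .$$

Therefore the event

$$\mathcal E_i=\{N_{i-1}>m_0,\ \ N_i\le m_1,\ \ N_{i+r}\le m_0\}$$

has $\mathbb P_i[\mathcal E_i]\ge0.2$.

This event is determined by the history interrupted with $Y=Y_i$ and $m=m_1$. By (4) and data processing,

$$0.2\,\ln\frac1{\mathbb P[\mathcal E_i]}-\ln2\le0.1\ln G,\qquad\text{so}\qquad\mathbb P[\mathcal E_i]\ge\frac1{32\sqrt G}.$$

On the other hand, $N_j$ is non-increasing in $j$. If $\mathcal E_i$ occurs, the last $j$ with $N_j>m_0$ satisfies $i-1\le j<i+r$. So at most $r+1$ of the events occur in any execution. Summing over good $i$ gives $\sqrt G/64\le r+1$, which is false for $G\ge2^{22}$. $\square$

We find a chain that satisfies (3) by a random choice. Declare each site of generation at least 1 *fertile*, independently with probability $1/b$. Let $A^\circ$ be the largest population all of whose members outside generation 0 are fertile. Its clans are critical Galton–Watson processes.

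Independently, choose $w_G$ uniformly in generation $G$. Its lineage $w_0,\dots,w_G$ is the *spine*. Let $A$ be the population obtained in the same way as $A^\circ$ after making $w_1,\dots,w_G$ fertile. For $i\ge1$, let $A_i$ be $A$ with $w_i$ and its descendants removed.

For a population $B$ and a site $w$, let $\phi(B,w)$ be the expected number of pulls in $X(w)$ under $\mu_B$.

**Lemma 4.2.** *With positive probability, the clan of $w_G$ in $A$ is small, $|A|\le12MG$, and*

$$\sum_{i=1}^{G-r}\big(\phi(A_i,w_i)+2^r\phi(A_i,w_{i+r})\big)\le\frac{8T}{M(b-1)}. \tag{5}$$

*Proof.* Let $\partial B$ be the set of sites outside $B$ whose parent site is in $B$. The sets $X(w)$ for $w\in\partial B$ are disjoint, so $\sum_{w\in\partial B}\phi(B,w)\le T$.

Let $w$ be one of the $Mb^i$ sites of generation $i\ge 1$. The event $w\in\partial A^\circ$ says that $w$ is not fertile and that its ancestors in generations $1,\dots,i-1$ are. It has probability $(b-1)b^{-i}$. The law of $A^\circ$ given this event equals the law of $A_i$ given $w_i=w$. Hence

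$$\sum_{i=1}^G\mathbb E\,\phi(A_i,w_i)=\sum_{i=1}^G\frac1{Mb^i}\sum_{w\text{ in generation }i}\frac{\mathbb E\big[\phi(A^\circ,w)\,\mathbf 1\{w\in\partial A^\circ\}\big]}{(b-1)\,b^{-i}}\le\frac T{M(b-1)}.$$

Given $(A_i,w_i)$, the site $w_{i+r}$ is uniform among $b^r\ge2^r$ descendants of $w_i$ with disjoint subtrees. So $2^r\,\mathbb E\,\phi(A_i,w_{i+r})\le\mathbb E\,\phi(A_i,w_i)$. The left side of (5) therefore has mean at most $2T/(M(b-1))$.

A clan that does not contain the spine has expected size $G+1$. In the clan of the spine, the expected number of members whose last ancestor on the spine is $w_i$ (counting $w_i$ itself) is at most $G-i+1$. So this clan has expected size at most $(G+1)(G+2)/2\le G^2$, and $\mathbb E|A|\le M(G+1)+G^2\le3MG$.

By Markov's inequality, each of the three claims fails with probability at most $\frac14$. $\square$

**Proof of Theorem 2.1.** Set

$$G=\Big\lfloor\min\big\{k^{1/3},\ (\ln n)^{1/2},\ T^{d/(3d+6)}\big\}\Big\rfloor,\qquad \varepsilon=\Big(\frac{c\,\ln G}{10^8\,16^d\,qT}\Big)^{1/(d+2)},\qquad s=c\,(16\varepsilon)^{-d}.$$

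Let $M$ be the largest power of two with $250hMG\le s$.

We check the requirements as $T_0\to\infty$ with $c,d,q$ fixed. We have $G\to\infty$ and $\ln G=\Theta_d(\Lambda)$. Also $\varepsilon=T^{-1/(d+2)+o(1)}$ and $s=T^{d/(d+2)+o(1)}$. For large $T_0$:

- $M\ge G$, because $G^2=o(s)$.
- Condition (2) holds, because $\varepsilon_0\le\varepsilon s^{1/(d+1)}\le(c\varepsilon)^{1/(d+1)}\to0$.
- The number of arms is at most $4Mb^G\le s\,b^{\sqrt{\ln n}}\le n^{d/(d+2)+o(1)}\le n$, using $T\le n$.
- The doubling bound of Lemma 3.1 is $O_d(hk^{2/3})\le k$.
- $1/(200\varepsilon^2)\le T/2$.

Fix an outcome as in Lemma 4.2, and let $\mu=\mu_{A,w_G}$. By Lemma 3.1, this instance has all the properties in the theorem. Put $\mu_i=\mu_{A_i}$ and $Y_i=X(w_i)$. The clan of the spine is small in both $A$ and $A_i$, and the other clans coincide. So $\mu$ and $\mu_i$ are related as Lemma 4.1 requires.

Since $MG>s/(500h)$ and $b-1\ge b/2\ge h/(8q)$, we have $M(b-1)G\ge s/(4000q)$. Thus

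$$T\varepsilon^2=\frac{s\ln G}{10^8\,q}\le\frac{M(b-1)\,G\ln G}{12800},$$

and (5) implies (3). By Lemma 4.1, with probability at least $\frac12$ the optimal arm is pulled at most $T/2$ times. Every other arm has $\Delta\ge\varepsilon$. Hence $R(T)\ge\varepsilon T/4=\Omega_d(\mathcal R(\Lambda/q))$. $\square$

## 5 A matching algorithm: proof of Theorem 2.2

The algorithm keeps a *level* $\tau$ and searches the tree in an attempt to refute the hypothesis $\mu^*\ge\tau$. When a search ends, it lowers the level. Once the level is below $\mu^*$, a search is likely to continue until the horizon, mostly on near-optimal arms. A union bound over the whole path to the optimum would be too expensive, so we take a running majority vote along each heavy path [12].

### 5.1 The algorithm

Join each internal node to one child with the largest number of arms. This partitions $\mathcal T$ into *heavy paths*. A root-to-leaf path meets at most $1+\log_2|X|$ of them.

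The *fringe* $F(v)$ consists of the nodes $u$ with $\mathcal P(u|v)\ge q$ that have no child with this property. Siblings are equally likely, so the fringe partitions $X(v)$ into at most $1/q$ subtrees. Whenever $\mathcal P(u|v)\ge q$, the mean $\mu(u)$ is a convex combination of fringe means.

Let $\eta=q/(70L)$. The algorithm uses a *step* $\delta\le1$, which is a power of two.

**Testing a node $v$ at level $\tau$.** The test runs in stages $\gamma=1,\frac12,\frac14,\dots$. Stage $\gamma$ plays

$$m_\gamma=\Big\lceil\frac{200}{\gamma^2}\ln\frac2{q\eta_\gamma}\Big\rceil,\qquad\text{where }\ \eta_\gamma=\eta\min\{\gamma/\delta,\ \delta/\gamma\},$$

fresh random samples from each $u\in F(v)$. Let $\hat g(u)$ be $\tau$ minus their average reward. Let $\hat g^+$ and $\hat g^-$ be the largest and smallest of these values. The test ends at the first stage with $\hat g^+\ge\gamma$. Its outcome is *positive* if $\hat g^-\le0.6\,\hat g^+$, and *negative* otherwise.

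**Searching at level $\tau$.** Initially only the root is pending. While some node is pending:

- (S1) Remove the first pending node $v$, in some fixed order, and test it.
- (S2) Consider the heavy path of $v$ from its top down to $v$. *Open* $v$ if it is internal, $\deg(v)\le1/q$, and the positive nodes on this stretch have at least half of its total degree. The children of an opened node become pending.

**Epochs.** An epoch with step $\delta$ runs searches at levels $1,1-\delta,1-2\delta,\dots$, each from scratch. Let $\tau_t$ and $\rho_t$ be the level and the reward in round $t$. The epoch is aborted as soon as the sum of $\tau_t-\rho_t$ over its rounds exceeds $400T\delta$. A new epoch then starts with step $2\delta$. The first step is the least power of two that is at least $T^{-1/2}$. An epoch with $\delta\ge1/400$ is never aborted, so $\delta\le1$ throughout.

### 5.2 Analysis of one search

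Fix $\delta$ and $\tau$, and put $a=\mu^*-\tau$. Every search is cut off after at most $T$ rounds. Imagine that the samples for all stages at all nodes are drawn in advance. Each node then has an outcome, or none if its test would run forever. These are independent across nodes, and whether the test of $v$ starts is independent of the samples drawn for $v$.

Let $g^+(v)$ and $g^-(v)$ be the maximum and minimum of $\tau-\mu(u)$ over $u\in F(v)$. Let $\Delta^+(v)$ and $\Delta^-(v)$ be the maximum and minimum of $\Delta$ on $X(v)$. Then

$$\Delta^-(v)-a\le g^-(v)\le g^+(v)\le\Delta^+(v)-a. \tag{6}$$

Stage $\gamma$ is *clean* if all its averages are within $\gamma/20$ of their means. By Hoeffding's inequality, this fails with probability at most $\eta_\gamma$. Note that $\sum_\gamma\eta_\gamma\le3\eta$. A clean stage has three properties:

- (P1) It ends the test if $g^+\ge2\gamma$, and does not if $g^+\le0$.
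- (P2) If it ends the test and $g^-\le g^+/2$, the outcome is positive.
- (P3) If it ends the test with a positive outcome, then $g^-\le0.7g^+$.

The first is immediate. For the other two, the errors in a clean final stage are at most $\hat g^+/20$. In (P2) this gives $\hat g^-\le0.575\,\hat g^+$. In (P3) it gives $g^-\le0.65\,\hat g^+$ and $g^+\ge0.95\,\hat g^+$.

**Lemma 5.1.** *If $a\ge\delta$, the search ends within $T$ rounds with probability at most $\frac12$.*

*Proof.* Let $v_0,v_1,\dots$ be the path from the root to an optimal arm, and let $v_\ell$ be its first node of width at most $a$. Then $g^+(v_\ell)\le0$. So with probability at least $1-3\eta$, the test of $v_\ell$ would run forever.

Let $i<\ell$ and $W=\mathtt W(v_i)>a$. Quality gives $g^+-g^-\ge W/2$ at $v_i$. In particular $F(v_i)\ne\{v_i\}$, so $\deg(v_i)\le1/q$. By (6), $g^+\le W$ and $g^-\ge-a$. Hence

$$g^-\le g^+/2\qquad\text{and}\qquad g^+\ge W/2-a.$$

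Say that $v_i$ is in *octave* $j\ge0$ if $2^ja<W\le2^{j+1}a$. We claim that it is negative with probability at most $2^{4-j}\eta$. For $j\le1$ this follows from (P2). For $j\ge2$ we have $g^+\ge2^{j-2}\delta$. By (P1) and (P2), a negative outcome then requires a stage $\gamma\ge2^{j-3}\delta$ that is not clean. Summing $\eta\delta/\gamma$ over these stages proves the claim.

Split the nodes $v_i$ with $i<\min\{\ell,T\}$ into *blocks*: maximal runs that share both an octave and a heavy path. Each octave has at most $L$ blocks. The bounds $T$ and $1+\log_2|X|$ are clear. For the bound $k$, cover the first node of octave $j$ by $k$ subtrees of width at most $2^ja$. None of them contains a node of the octave. Each node of the octave has a child off the path, and no covering subtree meets two such children of different nodes. So the octave has at most $k$ nodes.

Call a block *spoiled* if more than a $q$ fraction of some prefix of it is negative. For independent indicators with means at most $\pi$, some running average exceeds $q$ with probability at most $\pi/q$. (Dominate them by i.i.d. indicators, whose running averages form a reverse martingale, and apply Doob's maximal inequality.) So some block is spoiled with probability at most $\sum_{j\ge0}L\,2^{4-j}\eta/q=32L\eta/q$.

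In a prefix of $t$ nodes of an unspoiled block, the negative nodes have total degree at most $t$, while all nodes have total degree at least $2t$. The stretch that (S2) examines at $v_i$ is a concatenation of such prefixes. So if no block is spoiled, each $v_i$ with $i<\min\{\ell,T\}$ is opened once its test ends. To finish, the search must then complete either the test of $v_\ell$ or more than $T$ tests. Hence it ends within $T$ rounds with probability at most $3\eta+32L\eta/q\le\frac12$. $\square$

Call $v$ *$\theta$-wide* if $\Delta^+(v)>\theta$ and $\Delta^-(v)\le\frac34\Delta^+(v)$. The *shortfall* of a round that samples from a fringe node $u$ is $\max\{0,\tau-\mu(u)\}$. Part (a) below adapts the counting argument of [13, Lemma 4.4].

**Lemma 5.2.** *Let $\theta>0$.*

- *(a) The $\theta$-wide nodes have total degree $O_d(c\,\theta^{-d})$.*
- *(b) If $a\le\theta/6$, the expected number of tests started at nodes with $\Delta^+>\theta$ is $O_d(1+c\,\theta^{-d})$.*
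- *(c) If $a<0$, the expected number of all tests started is $O_d(c\,|a|^{-d})$.*
- *(d) If $g^+(v)\ge\theta\ge\delta$, the test of $v$ has expected total shortfall $O\big(\frac{\lambda+\ln(\theta/\delta)}{q\theta}\big)$.*

*Proof.* **For part (a),** fix a power of two $\gamma\in(\theta,1]$, and consider the $\theta$-wide nodes $v$ with $\Delta^+(v)\in(\gamma/2,\gamma]$. Each has $X(v)\subseteq X_\gamma$ and $\mathtt W(v)>\gamma/8$. Cover $X_\gamma$ by at most $c\gamma^{-d}$ disjoint subtrees of width at most $\gamma/8$. Each such $X(v)$ is a union of covering subtrees rooted strictly below $v$. Contract the covering subtrees to leaves. The subtrees of these nodes $v$ then form a forest with at most $c\gamma^{-d}$ leaves and no node with a single child. It has at most $2c\gamma^{-d}$ edges. Sum over $\gamma$.

**For parts (b) and (c),** let $U=\{v:\Delta^+(v)>\theta\}$ in (b), and let $U$ be the set of all nodes in (c). In both cases $U$ is closed under taking ancestors. Suppose $v\in U$ is positive and all its stages are clean. By (P3) and (6),

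$$\Delta^-(v)\le0.7\,\Delta^+(v)+0.3\,a .$$

So $v$ is $\theta$-wide in case (b), and $(|a|/3)$-wide in case (c). Let $D$ be the total degree of the corresponding wide nodes.

Let $N\le T$ be the number of tests started in $U$. Let $N'$ count those among them that have a stage that is not clean, so $\mathbb EN'\le3\eta\,\mathbb EN$. On each heavy path, the opened nodes of $U$ form an initial stretch. By (S2), applied to its last node, the positive nodes have at least half of the total degree of this stretch. Every tested node of $U$ other than the root is a child of an opened node of $U$, and opened nodes have degree at most $1/q$. Therefore

$$N\le1+2D+2N'/q .$$

Since $6\eta/q\le\frac12$, we get $\mathbb EN\le2+4D$. Now apply (a), using $|a|\le1\le c$ in case (c).

**For part (d),** let $\gamma^*$ be the stage in $(g^+/4,\,g^+/2]$. Stage $2^{-i}\gamma^*$, for an integer $i$, lasts

$$O\Big(\frac{4^i\,(\lambda+\ln(g^+/\delta)+|i|)}{q\,(g^+)^2}\Big)$$

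rounds. For $i\ge1$ it is reached with probability at most $\eta^i$, by (P1). Each round has shortfall at most $g^+$. Summing over $i$ gives $O\big((1+\lambda+\ln(g^+/\delta))/(qg^+)\big)$. This expression decreases in $g^+$ on $[\delta,\infty)$, which proves the claim. $\square$

### 5.3 Summing over levels and epochs

Consider an epoch with step $\delta$, and let it run for $T$ rounds without being aborted. The actual epoch is an initial part of this run. Let $S$ be the total shortfall of the run.

First take the levels with $a\le-\delta$. For each $i\ge1$, at most one of them has $|a|\in[i\delta,(i+1)\delta)$. At such a level every node has $g^+\ge|a|$. By Lemma 5.2(c,d), these levels contribute at most

$$\sum_{i\ge1}O_d\Big(\frac{c\,(\lambda+\ln i)}{q\,(i\delta)^{d+1}}\Big)=O_d\Big(\frac{c\lambda}{q\,\delta^{d+1}}\Big)$$

to $\mathbb ES$. The series converges because $d>0$.

Number the remaining levels $j=0,1,\dots$, so that level $j$ has $a\in((j-1)\delta,\,j\delta]$. By Lemma 5.1, level $j$ is reached with probability at most $\pi_j=\min\{1,2^{2-j}\}$. Given that it is reached, its tests are of two kinds:

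- Tests with $g^+\le7(j+1)\delta$ have total shortfall at most $7(j+1)\delta T$.
- The other tests have $\Delta^+>6(j+1)\delta$, by (6). By Lemma 5.2(b,d), their expected total shortfall is $O_d(c\delta^{-d})\cdot O(\lambda/(q\delta))$.

We have $\sum_j\pi_j=4$ and $\sum_j7(j+1)\pi_j=77$. So for some $C_d\ge1$,

$$\mathbb ES\le77\,T\delta+\frac{C_d\,c\lambda}{q\,\delta^{d+1}}. \tag{7}$$

Moreover, the largest value of $\max\{0,\mu^*-\tau_t\}$ in the run has mean at most $\delta\sum_{j\ge1}\pi_j=3\delta$.

Write $\mu^*-\rho_t=(\tau_t-\rho_t)+(\mu^*-\tau_t)$. The abort rule bounds the sum of the first terms. Hence the expected regret of the actual epoch, given that it starts, is at most

$$400T\delta+1+3T\delta\le404\,T\delta. \tag{8}$$

Let $\delta^*=(C_d\,c\lambda/(qT))^{1/(d+2)}$, and note that $\delta^*\ge T^{-1/2}$. Let $u_t$ be the node sampled in round $t$. Every partial sum of $\tau_t-\rho_t$ is at most $S$ plus the maximum absolute value of the martingale $\sum_t(\mu(u_t)-\rho_t)$. By Doob's $L^2$ inequality, this maximum has mean at most $\sqrt T\le T\delta$. If $\delta\ge\delta^*$, then (7) gives $\mathbb ES\le78T\delta$. By Markov's inequality, such an epoch is aborted with probability at most $79/400<\frac14$.

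By (8), the epochs with $\delta<\delta^*$ cost $O(T\delta^*)$ in total. The first step that is at least $\delta^*$ is less than $2\delta^*$. The $i$-th epoch after it starts with probability at most $4^{-i}$ and costs $O(2^iT\delta^*)$. Altogether $R(T)=O(T\delta^*)=O_d(\mathcal R(\lambda/q))$. $\square$

## 6 Parameterizing by the doubling constant alone

Theorem 2.1 of [13] assumes only a bound $k$ on the doubling constant, and states regret $O(\mathcal R(K))$ with $K=k2^k\log|X|\log T$. It relies on the claim, given without proof, that the quality is at least $2^{-k}$. The base has to be 4.

**Proposition 6.1.** *Let $k\ge2$ be an integer.*

- *(a) An instance with doubling constant at most $k$ has quality at least $4^{1-k}$.*
- *(b) On the complete binary tree with $4^{k-1}$ leaves, with $T=4^{k-2}$, every algorithm has $R(T)\ge T/4$ on some instance that has doubling constant at most $k$ and is covered by $3k$ subtrees of width 0.*

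*Proof.* **For part (a),** partition a node $v$ of positive width into at most $k$ subtrees of at most half its width. The degrees $D_i$ along the path from $v$ to any one of them satisfy $\sum_i(D_i-1)\le k-1$. Since $D_i\le2^{D_i-1}$, that subtree is reached with probability at least $2^{1-k}$. Apply this twice toward the best arm of $X(v)$, and twice toward the worst. We obtain two nodes of width at most $\mathtt W(v)/4$, each reached with probability at least $4^{1-k}$. Their means differ by at least $\mathtt W(v)/2$.

**For part (b),** identify the arms with $\{0,1\}^{2k-2}$. Choose $x^+$ uniformly, and let $x^-$ differ from it in bit $k-1$ only. Rewards are deterministic: 1 at $x^+$, 0 at $x^-$, and $\frac12$ elsewhere.

A node of width 1 is covered by at most $k-2$ subtrees of width 0 and the two nodes of depth $k-1$ above $x^+$ and $x^-$, which have width $\frac12$. A node of width $\frac12$ has height at most $k-1$ and one exceptional leaf, so it is covered by $k$ subtrees of width 0. This proves both covering claims.

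The algorithm sees only the value $\frac12$ until it pulls $x^+$ or $x^-$. So it pulls one of them with probability at most $2T/4^{k-1}=\frac12$. Otherwise its regret is $T/2$. $\square$

The instances in (b) have zooming dimension 0 with multiplier $3k$. On them, a guarantee with $K=\beta^k\,\mathrm{poly}(k,\log|X|,\log T)$ and $\beta<4$ would give regret $o(T)$ as $k\to\infty$. So no algorithm has such a guarantee. In the other direction, part (a) and Theorem 2.2 give $K=O_d(k4^k)$ for every $d>0$, with no dependence on $|X|$ or $T$.

## 7 Conclusions

For positive zooming dimension, sufficiently large $T$ and $k$, and $n\ge T$, we have determined the minimax regret of Taxonomy MAB up to a factor that depends only on the dimension. Quality preserves the exponent of Lipschitz MAB, but learning the metric still has a cost. That cost is governed by the number of separate decisions at one scale that must all be correct on the way to the optimum.

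Our results do not cover dimension $d=0$, where the sum over levels in Section 5.3 diverges. They also leave open the exact rate for $n<T$, where the unstructured bound $\sqrt{nT}$ eventually takes over.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[2] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 12, 2011.

[3] S. Bubeck, G. Stoltz, and J. Y. Yu. Lipschitz bandits without the Lipschitz constant. In *ALT*, 2011.

[4] A. D. Bull. Adaptive-treed bandits. *Bernoulli*, 21(4):2289–2307, 2015.

[5] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5), 1994.

[6] Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

[7] Y. Gur, A. Momeni, and S. Wager. Smoothness-adaptive contextual bandits. arXiv:1910.09714, 2019.

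[8] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*, 2019.

[9] R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

[10] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. In *COLT*, 2018.

[11] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 23(3), 1995.

[12] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3), 1983.

[13] A. Slivkins. Multi-armed bandits on implicit metric spaces. In *NIPS*, 2011.
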